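# Logarithmic Slowdown of an Adaptive Quasi-Newton Tracker of the Principal Eigenvector of Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the quasi-Newton algorithm of Kang, Chatterjee, and Roychowdhury can track after a long run with their forgetting rule. We treat the first eigenvector, independent zero-mean Gaussian data with uniformly bounded and nondegenerate covariances, and initial vectors of norm at least one. For every penalty coefficient and every forgetting factor in $(0,1)$, the angle turned at sample $k$ is $k^{-U}$ with $U$ asymptotically uniform on $[0,1]$, and its mean has order $1/\ln k$. On the time scale $\ln k$, the response to an abrupt change converges to an explicit ergodic jump process. With the usual normalization of the exponential window, the same laws hold as the penalty coefficient $\mu$ tends to infinity, with $\ln\mu$ in place of $\ln k$.**

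***Index Terms*—Adaptive estimation, forgetting factor, penalty function, principal component, tent map.**

## I. Introduction

An adaptive algorithm with a forgetting factor is expected to react to a late change as quickly as to an early one. Following the penalty approach of Mathew *et al.* [2], Kang *et al.* [1] obtain a quasi-Newton algorithm for principal eigenvectors whose penalty coefficient is meant to be chosen freely. Their analysis is local and concerns stationary data, and their evidence for tracking is experimental. Ouyang *et al.* [3] later use a different Hessian approximation and study it by stochastic approximation. We know of no analysis of the tracking speed of the algorithm in [1].

That algorithm has an unusual feature. Its exponentially weighted covariance estimate is divided by the sample count $k$, and so tends to zero. This suggests a gain of order $1/k$. On the unit sphere, however, the update is a power step, which ignores the scale of the matrix. This suggests no loss at all. How fast does the algorithm track at sample $k$?

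In this paper, we answer this question for the first eigenvector, for independent Gaussian data, and for initial norm at least one. The gain is spread log-uniformly between the two extremes, and steps of full size occur with probability of order $1/\ln k$. We find the limit law of the response to an abrupt change, and show that an eigenvector rotating at any fixed speed is eventually lost. The same analysis gives the cost of a large penalty when the factor $1/k$ is removed.

Several ingredients have precedents. Newton's method on penalized eigenvalue problems is related to inverse iteration in [4] and [5]. Chaotic Newton iterations are classical [6], and large undamped Newton jumps in curved valleys are observed in [7]. Our variation estimate is of Lasota–Yorke type [8], and Poisson laws for rare visits of a fixed chaotic map are well developed [9]. We also use standard semigroup approximation [10] and the principle that noise repels from unstable equilibria [11]. Here the chaotic map is perturbed by correlated data and by its own output. We handle this by varying two consecutive samples so that only one of its coefficients changes.

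Section II derives the dynamics of the norm, and Section III states the main results. Section IV applies them to two nonstationary scenarios, and Section V concludes. The longer proofs are in the Appendix.

## II. Dynamics of the Norm

Let $x_k\in\mathbb R^N$, $N\ge2$, be the data, and let $\mathcal F_k$ be generated by the data up to time $k$. The algorithm of [1] is derived from the cost $-w^TRw+\mu(w^Tw-1)^2$, where $\mu>0$. Its first vector does not depend on the others. With $s_k=\|w_k\|^2$, it obeys

$$w_{k+1}=\frac{s_k}{\tau_k}\big[2\mu(s_k-1)I_N+R_k\big]w_k,\qquad \tau_k=\mu(s_k-1)^2+2\mu s_k(s_k-1)+w_k^TR_kw_k. \tag{1}$$

The scalar $\tau_k$ is the eigenvalue estimate of [1]. For a fixed forgetting factor $0<\theta<1$, put

$$R_k=\gamma_kS_k,\quad S_k=\theta S_{k-1}+x_kx_k^T,\quad \varepsilon_k=\frac{\gamma_k}{2\mu},\quad L_k=\ln\frac1{\varepsilon_k}. \tag{2}$$

We consider two limits, in both of which $L_k\to\infty$.

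*Case I:* $\gamma_k=1/k$, which is the rule in [1, eq. (5)]. Here $\mu$ is fixed and $k\to\infty$.

*Case II:* $\gamma_k=1-\theta$. Here $\mu\to\infty$, and $k\ge L_k$ is arbitrary.

*Assumption A1):* The $x_k$ are independent $\mathcal N(0,\Sigma_k)$ vectors. The eigenvalues of all $\Sigma_k$ lie in a fixed compact subinterval of $(0,\infty)$.

*Assumption A2):* The recursion starts at a fixed time $k_0\ge1$, from a fixed $S_{k_0-1}\succeq0$ and a fixed $w_{k_0}$ with $\|w_{k_0}\|\ge1$.

In Case I, a run started inside the unit ball is covered, by conditioning, once its norm is at least one. Positive constants $c,C$ may change from line to line. They may depend on $N$, $\theta$, the bounds in A1), the initial data and, in Case I, on $\mu$.

For a unit vector $u$, define

$$\rho(u,S)=u^TSu,\qquad b(u,S)=Su-\rho(u,S)u,\qquad r(u,S)=\|b(u,S)\|.$$

Let $u_k=w_k/\|w_k\|$, $\rho_k=\rho(u_k,S_k)$, $r_k=r(u_k,S_k)$, $y_k=s_k-1$ and $\sigma_k=y_k/\varepsilon_k$. Let $\alpha_k$ be the angle between $u_k$ and $u_{k+1}$.

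*Lemma 1:* Let A1) and A2) hold. Almost surely, (1) is defined for all $k$, $y_k>0$ for $k>k_0$, and

$$u_{k+1}=\frac{(\sigma_kI_N+S_k)u_k}{\|(\sigma_kI_N+S_k)u_k\|},\qquad \tan\alpha_k=\frac{r_k}{\sigma_k+\rho_k}, \tag{3}$$

$$y_{k+1}=g(y_k)+A_k\frac{\varepsilon_k\rho_k\sigma_k}{\sigma_k+\rho_k}+B_k\tan^2\alpha_k,\qquad g(y)=\frac{y^2(3+4y)}{(2+3y)^2}. \tag{4}$$

Here $(1+y_k/2)^{-3}\le A_k\le1\le B_k\le s_k$. Moreover, $s_{k+1}\le s_k(1+\tan^2\alpha_k)$.

*Proof:* Suppose $y_k\ge0$ and drop the index. Almost surely $\rho,r>0$. Equation (1) reads

$$w_{k+1}=\frac{s(\sigma I_N+S)w}{\sigma y/2+s(\sigma+\rho)}.$$

This gives (3) and $s_{k+1}=s(1+\tan^2\alpha)/(1+\chi)^2$, where

$$\chi=\frac{\sigma y}{2s(\sigma+\rho)}\le\chi_0=\frac y{2s}.$$

We have $s/(1+\chi_0)^2=1+g(y)$ and $2s(\chi_0-\chi)=\varepsilon\rho\sigma/(\sigma+\rho)$. The mean value theorem gives (4), with $B_k=s/(1+\chi)^2$. ∎

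The following informal picture guides the proofs. Put

$$X_k=\ln\frac4{3y_k}.$$

For $\varepsilon\ll y\ll1$, (4) is approximately $y\mapsto\frac34y^2+\varepsilon\rho+\varepsilon^2r^2/y^2$. Thus $X_k$ roughly follows the tent map $X\mapsto\min(2X,\,2L_k-2X)$ on $[0,L_k]$. The direction moves appreciably only one step after $X_k$ passes near $L_k/2$.

## III. Limit Process and Tracking Analysis

Our first result allows any time variation of the covariance within A1).

*Theorem 1:* Let A1) and A2) hold. In either case, the following statements are true.

a) With $U$ uniform on $[0,1]$,

$$\frac1{L_k}\left(\ln\frac1{\alpha_k},\ \ln\frac{\tau_k}{\lambda_{\max}(R_k)}\right)\longrightarrow(U,U)\quad\text{in distribution}.$$

b) For large $L_k$, both $E\alpha_k$ and $P(\alpha_k>\pi/4)$ lie between $c/L_k$ and $C/L_k$.

*Proof:* See Appendix E. ∎

In particular, $\tau_k$ exceeds the eigenvalue of $R_k$ that it should estimate by a random power of $k$ in Case I, and of $\mu$ in Case II.

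We next describe the accumulated effect of the large steps. Fix $\Sigma\succ0$, let $\tilde x_0,\tilde x_1,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors, and put

$$S=\sum_{i\ge1}\theta^{i-1}\tilde x_i\tilde x_i^T,\qquad S'=\theta S+\tilde x_0\tilde x_0^T. \tag{5}$$

Define the randomly shifted power step

$$G_z(u)=\frac{(\sigma(z,u)I_N+S')u}{\|(\sigma(z,u)I_N+S')u\|},\qquad \sigma(z,u)=\rho(u,S)+\sqrt3\,r(u,S)\cosh z. \tag{6}$$

We identify $u$ with $-u$, so functions $f$ of a direction are taken to be even. Let $P^M_t$ be the semigroup of the jump process with generator

$$\mathcal A^Mf(u)=E\int_0^M\big[f(G_z(u))-f(u)\big]\,dz. \tag{7}$$

At rate $M$, this process applies (6) with $z$ uniform on $[0,M]$ and a fresh pair (5). It does not involve $\mu$.

*Theorem 2:* Let $\Sigma\succ0$ and $0<\theta<1$.

a) For continuous $f$, $P_t^Mf$ converges uniformly as $M\to\infty$. The limit $P_t$ is a Markov semigroup with a unique invariant law $\pi_\Sigma$, and
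$$\|P_tf-\pi_\Sigma(f)\|_\infty\le2e^{-ct}\|f\|_\infty .$$

b) If the largest eigenvalue of $\Sigma$ is simple, then $\pi_\Sigma$ converges weakly to the point mass at its principal eigenvector as $\theta\to1$.

*Proof:* See Appendix F. ∎

*Theorem 3:* Let A1) and A2) hold, and let $\Sigma_i=\Sigma$ for all $i>k$. The earlier covariances may depend on $k$. In either case, if $n/L_k\to t\in[0,\infty]$ and $f$ is continuous, then

$$E\big|\,E[f(u_{k+n})\mid\mathcal F_k]-P_tf(u_k)\big|\to0, \tag{8}$$

where $P_0f=f$ and $P_\infty f=\pi_\Sigma(f)$.

*Proof:* See Appendix G. ∎

## IV. Nonstationary Examples

Both examples assume A1), A2) and Case I.

### A. Abrupt Change

Let the covariance switch from $\Sigma'$ to $\Sigma$ after sample $k$, as in the tracking experiment of [1]. Suppose both matrices have simple largest eigenvalues, with unit eigenvectors $\phi'$ and $\phi$. Given $\delta>0$, fix $\theta$ sufficiently close to one. Then, for every $\mu>0$,

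$$\liminf_{k\to\infty}E(\phi'^Tu_{k+n})^2\ge1-\delta\quad\text{if } n/\ln k\to0,$$

$$\liminf_{k\to\infty}E(\phi^Tu_{k+n})^2\ge1-\delta\quad\text{if } n/\ln k\to\infty .$$

Indeed, Theorem 3 applied from time $\lfloor k/2\rfloor$ shows that the law of $u_k$ tends to $\pi_{\Sigma'}$. Theorems 3 and 2b) then give both inequalities. Thus the algorithm does find the new eigenvector, but its delay has order $\ln k$.

### B. Steady Rotation

Let the principal eigenvector of $\Sigma_i$ be $\phi_i=e_1\cos\omega i+e_2\sin\omega i$, where $e_1,e_2$ are orthonormal and $0<\omega<\pi$. However small $\omega$ is,

$$\limsup_{n\to\infty}\frac1n\sum_{i=k_0}^nE(\phi_i^Tu_i)^2\le\frac12 .$$

A constant vector in the plane of rotation already attains $1/2$.

To prove the bound, note that for a fixed unit $u$, the average of $(\phi_i^Tu)^2$ over $B$ consecutive samples is at most $\frac12+1/(2B\sin\omega)$. By Theorem 1b), the expected movement of $u_i$ within such a block tends to zero as the block moves to infinity. Let $n\to\infty$ and then $B\to\infty$.

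## V. Conclusion

Under A1) and A2), the first vector of the algorithm in [1] has mean speed of order $1/\ln k$ and responds to a change on the time scale $\ln k$. Normalizing the window by $1-\theta$ removes this aging for large $\mu$, but leaves a response time of order $\ln\mu$. In both limits, $\tau_k$ fails as an eigenvalue estimate.

The results are asymptotic, with constants depending on $\theta$, so they do not contradict the short experiments in [1]. We have not treated the deflated vectors, non-Gaussian data, or runs that remain inside the unit ball.

## Appendix

### A. Gaussian Estimates

Let $v$ be an $\mathcal F_{j-1}$-measurable unit vector. For $i\ge j$, write $x_i=a_iv+x_i^\perp$ with $x_i^\perp\perp v$. Given $\mathcal F_{j-1}$ and all $a_i$, the $x_i^\perp$ are independent Gaussian vectors in $v^\perp$, with covariances between $cI$ and $CI$. Also,

$$\rho(v,S_i)=\theta\rho(v,S_{i-1})+a_i^2,\qquad b(v,S_i)=\theta b(v,S_{i-1})+a_ix_i^\perp. \tag{9}$$

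A Gaussian variable $Z$ of variance $\omega^2$ has $E|Z|^{-3/4}\le C\omega^{-3/4}$, whatever its mean. This fact, (9), and the moments of chi-squared variables give

$$Ee^{c\|S_i\|}\le C,\qquad E\,r(v,S_i)^{-3/4}\le C\ \ (i\ge j),\qquad E\rho(v,S_i)^{-3}\le C\ \ (i\ge j+6). \tag{10}$$

*Lemma 2:* There is $\beta>0$ such that $Es_k^\beta\le C$ whenever $L_k$ is large.

*Proof:* If $y_i\ge1$, then $\tan\alpha_i\le\varepsilon_i\|S_i\|$. Since $g(y)\le y/2$, (4) gives $s_{i+1}\le\frac34s_ie^{2\varepsilon_i\|S_i\|}$. If $y_i<1$, then

$$s_{i+1}\le2\|S_iu_i\|^2/\rho_i^2\le Q_i:=2\|S_i\|/(u_i^Tx_i)^2 .$$

Put $Q_{k_0-1}=s_{k_0}$. Considering the last $i<k$ with $y_i<1$, if there is one, we obtain

$$s_k^\beta\le\sum_{i=k_0-1}^{k-1}Q_i^\beta\prod_{i<l<k}\big(\tfrac34e^{2\varepsilon_l\|S_l\|}\big)^\beta .$$

For small $\beta$, $EQ_i^{2\beta}\le C$. Bounding $\|S_l\|$ by its trace and using independence gives

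$$E\exp\Big(4\beta\sum_{i<l<k}\varepsilon_l\|S_l\|\Big)\le\exp\Big(C\beta\sum_{i<l<k}\varepsilon_l\Big).$$

In both cases, the average of $\varepsilon_l$ over $i<l<k$ tends to zero uniformly in $i$. The Cauchy–Schwarz inequality therefore bounds $Es_k^\beta$ by a geometric series. ∎

We write $\operatorname{Var}f$ for the total variation of a function on $\mathbb R$.

*Lemma 3:* With $j$ and $v$ as above, let $\mathcal G$ be generated by $\mathcal F_{j-1}$, the $a_i$ for $i\ge j$, and the $b(v,S_i)$ for $i>j$. Then $\rho(v,S_j)$ and all $S_iv$ with $i>j$ are $\mathcal G$-measurable. Given $\mathcal G$, the variable $2\ln r(v,S_j)$ has a density whose total variation $V$ satisfies

$$E[\sqrt V\mid\mathcal F_{j-1}]\le C(1+\|S_{j-1}\|)^{1/2}.$$

*Proof:* Measurability follows from (9). Given $\mathcal F_{j-1}$ and the $a_i$, the $b(v,S_i)$ form a Gaussian Markov chain. Hence, given $\mathcal G$, the vector $b=b(v,S_j)$ has a Gaussian density $p$. Its inverse covariance is at most $C\omega^{-2}I$, where $\omega=\min(|a_j|,|a_{j+1}|)$. Differentiating the density of $\ln\|b\|$ in polar coordinates gives

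$$V\le\int|\operatorname{div}(b\,p(b))|\,db\le N+C\omega^{-1}E[\|b\|^2\mid\mathcal G]^{1/2}.$$

Now use Hölder's inequality and $E[\omega^{-2/3}\mid\mathcal F_{j-1}]\le C$. ∎

This density is bounded by $V$. We will use the lemma together with $\min(1,aV)\le\sqrt{aV}$.

*Lemma 4:* In (6), let $(S,S')$ be either the pair (5) or $(S_{k-1},S_k)$ with $k\ge k_0+7$. For fixed unit vectors $u,v$ and all $M\ge0$:

a) $E\int_M^\infty\|G_z(u)-u\|^{1/2}dz\le Ce^{-M/2}$.

b) $E\int_0^\infty\big(\|G_z(u)-G_z(v)\|^{1/2}-\|u-v\|^{1/2}\big)^+dz\le C\|u-v\|^{1/2}$.

c) For $0\le z\le1$, the law of $G_z(u)$ dominates $c$ times surface measure on the cap of angular radius $\pi/3$ about $u$.

*Proof:* The vector $G_z(u)$ is the projection of $u+D(u)$ onto the unit ball, where

$$D(u)=\frac{b(u,S')}{\sigma(z,u)+\rho(u,S')}.$$

This projection is nonexpansive. Part a) follows from $\|D(u)\|\le\|S'\|/(r(u,S)\cosh z)$ and (10).

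Since $\|S\|\le\|S'\|/\theta$, direct subtraction gives

$$\|D(u)-D(v)\|\le\frac{C\|S'\|^2\cosh z}{\sigma(z,u)\sigma(z,v)}\|u-v\|.$$

Hence the integrand in b) is at most

$$C\|u-v\|^{1/2}\|S'\|\sqrt{\cosh z}\,\big[\sigma(z,u)^{-1}+\sigma(z,v)^{-1}\big].$$

Moreover, $\int_0^\infty\sqrt{\cosh z}\,\sigma(z,u)^{-1}dz\le C[\rho(u,S)r(u,S)]^{-1/2}$. Hölder's inequality with exponents $6,6,3/2$ and (10) prove b).

For c), condition on $S$ and on the component $a$ of the newest sample along $u$. With probability at least $c$, we have $\|S\|\le C$ and $1\le|a|\le2$. By (9), $D(u)$ is then Gaussian in $u^\perp$, with bounded mean and covariance between $cI$ and $CI$. ∎

### B. The Perturbed Tent Map

From now on, put

$$L=L_k,\quad \ell=\ln L,\quad H=\lceil\ell^3\rceil,\quad M=\ell^4,\quad q=\lfloor\tfrac12\log_2L\rfloor,\quad \Delta=[\tfrac L2-M,\tfrac L2+M].$$

A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. Given numbers $d_i$, define

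$$T_i(X)=\begin{cases}2X,&X<L/2-M,\\2L-2X+d_i,&X>L/2+M.\end{cases} \tag{11}$$

Orbits stop when they enter $\Delta$. Densities evolve by

$$f_{i+1}(X)=\tfrac12f_i^-(X/2)+\tfrac12f_i^+\big(L+(d_i-X)/2\big), \tag{12}$$

where $f_i^-$ and $f_i^+$ are the restrictions of $f_i$ to the left and right of $\Delta$.

*Lemma 5:* Let $|d_i|\le M$. Let $f_0\ge0$ be supported in $[0,L-M]$, with $\int f_0\le1$. For large $L$, the variation $\operatorname{Var}f_i$ is nonincreasing, and

$$\operatorname{Var}f_i\le4/L+(3/4)^{\lfloor i/3\rfloor}\operatorname{Var}f_0. \tag{13}$$

For $1\le m\le\min(q,i)$ and $L^{2/3}\le X\le L-L^{2/3}$,

$$\Big|f_i(X)-\frac1L\int f_{i-m}\Big|\le2^{-m}\operatorname{Var}f_{i-m}. \tag{14}$$

*Proof:* All $f_i$ are supported in $[0,L-M]$. Follow any $l\le m$ inverse branches from $X$. The result is within $M$ of the corresponding preimage under the exact tent map. That preimage is at distance at least $2^{-l}L^{2/3}>2M$ from all multiples of $2^{-l}L$, including $L/2$.

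Thus all $2^m$ branch sequences are admissible, and they give one point in each of the $2^m$ equal cells of $[0,L]$. By (12), $f_i(X)$ is the average of $f_{i-m}$ over these points. This proves (14).

Next, (12) gives $\operatorname{Var}f_{i+1}\le\frac12\operatorname{Var}f_i+\sup_\Delta f_i\le\operatorname{Var}f_i$. Using (14) with $m=2$, we obtain $\operatorname{Var}f_{i+1}\le\frac34\operatorname{Var}f_{i-2}+1/L$. This proves (13). ∎

### C. Comparison with the Algorithm

We work at times $|i-k|\le H^2$, where $\varepsilon_i=e^{-L}(1+O(e^{-L/2}))$. By (10) and Lemma 2, outside an event of negligible probability, all these times satisfy

$$\|S_i\|\le\ell^2,\qquad r_i\ge e^{-\ell^2},\qquad y_i\le e^{\ell^2}. \tag{15}$$

In the coordinate $X$, the map $g$ becomes an increasing map $\hat g$ with

$$\hat g(X)\ge\max(2X,X+\ln2),\qquad \hat g'(X)=\frac{12s^2}{(3s-1)(4s-1)}\in(1,2],$$

where $s=1+y$. For $X\ge0$, both $\hat g(X)-2X$ and $\hat g'(X)-2$ are $O(e^{-X})$.

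Call $i$ a *visit* if $X_i\in\Delta$. Under (15), equation (3) and a comparison of the three nonnegative terms in (4) give the following properties.

- **P1.** If $i$ is not a visit, then $X_{i+1}\le L-2M+O(\ell^2)<L-M$.
- **P2.** If $X_i\le L-M$, then $\alpha_i\le\ell^2e^{-M}$.
- **P3.** If $X_i<L/2-M$, then $X_{i+1}=\hat g(X_i)+O(e^{-M})$. Since $X_i\ge-\ell^2$, a run of such steps has length at most $C\ell^2$.
- **P4.** If $X_i>L/2+M$, then $y_{i+1}=(1+O(e^{-M}))\tan^2\alpha_i$. If also $X_i\le L-M$, then
$$X_{i+1}=2L-2X_i+3\ln\tfrac43-2\ln r_i+O(e^{-M/2}).$$
- **P5.** If $i$ is a visit, then
$$\sigma_{i+1}=(1+O(e^{-L/3}))(\rho_i+\sqrt3\,r_i\cosh z),\qquad z=2X_i-L+\ln(3\sqrt3\,r_i/8).$$

The last property uses the identity $3y^2/(4\varepsilon)+\varepsilon r^2/y^2=\sqrt3\,r\cosh z$ for $\varepsilon=e^{-L}$.

Let $j$ be a random time with $|j-k|\le H^2-2H$ and $\{j=i\}\in\mathcal F_{i-1}$ for each $i$. Call $j$ *regular* if $L/2+M<X_j\le L-M$ and $\|S_{j-1}\|\le\ell^2$.

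At a regular time, freeze $v=u_j$. Define the *model orbit* by $\bar X_j=X_j$ and $\bar X_{i+1}=T_i(\bar X_i)$, with

$$d_i=3\ln\tfrac43-2\ln r(v,S_i).$$

For $i>j$, clip $d_i$ to $[-M,M]$.

Apply Lemma 3 on each event $\{j=i\}$. Given $\mathcal G$, all maps $T_i$ with $i>j$ are fixed, while $\bar X_{j+1}$ has a density of variation $V$, with

$$E[\sqrt V\mid\mathcal F_{j-1}]\le C\ell. \tag{16}$$

Let $f_{j+1}$ be the restriction of this density to $[0,L-M]$, which has variation at most $V$. Define the later $f_i$ by (12). Lemma 5 applies with time counted from $j+1$.

*Lemma 6:* Outside an event of negligible probability, the following holds if $j$ is regular. Up to time $j+H$, the true and model orbits have the same first visit after $j$, if either has one. Up to and including the earlier of that visit and $j+H$,

$$|X_i-\bar X_i|+\|u_i-v\|+\|u_{i+1}-v\|\le e^{-M/4}.$$

*Proof:* By P1, P3 and P4, the true orbit stays in $[M,L-M]$ until its first visit. By P2, the direction moves by at most $CH\ell^2e^{-M}$. Hence $\ln r_i-\ln r(v,S_i)=O(e^{-M/2})$, and neither the clipping nor the restriction has any effect.

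Each step at most doubles the discrepancy between the orbits and adds $O(e^{-M/2})$. Since $2^He^{-M/2}=o(e^{-M/4})$, the bound holds until either orbit enters $\Delta$.

The first visits can therefore differ only if the model orbit comes within $e^{-M/4}$ of an endpoint of $\Delta$. Given $\mathcal G$, this has probability at most $\min(1,4He^{-M/4}V)$. Its expectation is negligible by (16). ∎

### D. Frequency and Effect of Visits

*Lemma 7:* For $|n-k|\le3H$, the probability $p_n$ that $n$ is a visit is at most $CM/L$. For $|n-k|\le H$,

$$P\big(n\text{ is a visit, and }[n-H,n)\text{ contains a visit}\big)\le CL^{-1-c}. \tag{17}$$

*Proof:* We first show that, for $|i-k|\le H^2/2$,

$$P\big(i\text{ is a visit, and }(i,i+H]\text{ contains a visit}\big)\le L^{-c}p_i+\text{negligible}. \tag{18}$$

Let $i$ be a visit, and assume (15). By P5, $\sigma_{i+1}\le e^{3M}$, so $X_{i+1}\ge L-3M$. By P4, $X_{i+2}=Y+O(e^{-M})$, where

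$$Y=\ln\tfrac43-2\ln r_{i+1}+2\ln(\sigma_{i+1}+\rho_{i+1})\le7M .$$

Let $j\ge i+2$ be the first time with $X_j\ge L/2-M$, and put $l=j-i-2$. By P3, $l\le C\ell^2$ and $|X_j-\hat g^{\,l}(Y)|\le1$.

Whenever $Y\le7M$ and $\hat g^{\,l}(Y)\ge L/3$, the $\hat g$-orbit of $Y$ passes through $[M,7M]$. Before then all slopes are at least one. Afterwards $\hat g$ is doubling, up to errors $O(e^{-M})$ in value and slope. Consequently $(\hat g^{\,l})'(Y)\ge cL/M$.

Call $X_j$ *unsafe* if it is within $M$ of a multiple of $2^{-q-1}L$. There are $O(\sqrt L)$ such multiples in $[0,L]$. An unsafe $X_j$ therefore forces $Y$ into a deterministic set of measure at most $C\ell^2M^2/\sqrt L$. Apply Lemma 3 at time $i+1$ with $v=u_{i+1}$. On $\{\|S_i\|\le\ell^2\}$, the probability of this set given $\mathcal F_i$ is at most $L^{-1/5}$.

If $X_j$ is safe, then $j$ is regular. There is also no visit in $[j,j+q]$. Otherwise, following the orbit backward from the first one, as in Lemma 5, would put $X_j$ within $M$ of an exact preimage of $L/2$ of order at most $q$. Such a preimage is a multiple of $2^{-q-1}L$.

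By (13), the probability given $\mathcal G$ of a later visit of the model orbit before time $j+H$ is at most

$$\min\Big\{1,\ 2MH\big(4/L+(3/4)^{\lfloor q/3\rfloor}V\big)\Big\}.$$

By (16), its expectation given $\mathcal F_{j-1}$ is at most $L^{-c}$. Together with Lemma 6, this proves (18).

Now suppose that $[n-H,n)$ contains no visit. Let $j$ be the first time after $n-H$ with $X_j\ge L/2-M$. Under (15), P1 and P3 show that the event

$$\Omega_n=\{j\le n-H/2\text{ and }j\text{ is regular}\}$$

occurs. By (13), (16) and Lemma 6, the probability that $\Omega_n$ occurs and the first visit after $j$ is $n$ is at most $CM/L$. Adding (18) over $n-H\le i<n$ gives

$$p_n\le CM/L+HL^{-c}\max_{n-H\le i<n}p_i .$$

A bounded number of iterations, starting from $p_i\le1$, proves the first assertion. Substituting it into (18) and summing proves (17). ∎

For $n\in\{k-1,k\}$, keep this $j$ and $\Omega_n$. Lemmas 6 and 7 give

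$$P(\Omega_n^c)+E\Big[1_{\Omega_n}\Big(1-\int f_{n-q}\Big)\Big]\le CHM/L. \tag{19}$$

By (13) and (16), $\operatorname{Var}f_{n-q}\le5/L$ on $\Omega_n$, outside a $\mathcal G$-measurable event of negligible probability. Off that event, (14) gives

$$\Big|f_n(X)-\frac1L\Big|\le\frac1L\Big(1-\int f_{n-q}\Big)+CL^{-3/2},\qquad L^{2/3}\le X\le L-L^{2/3}. \tag{20}$$

*Lemma 8:* Suppose $\Phi(u,u)=0$ and

$$|\Phi(u,v)-\Phi(u',v')|\le\|u-u'\|^{1/2}+\|v-v'\|^{1/2}.$$

For fixed $u$, let $\nu_k\Phi(u)=E\int_0^M\Phi(u,G_z(u))\,dz$, with $(S,S')=(S_{k-1},S_k)$ in (6). Then

$$E\Big|E\big[\Phi(u_k,u_{k+1})-L^{-1}\nu_k\Phi(u_k)\mid\mathcal F_{k-2H}\big]\Big|\le CL^{-1-c}.$$

*Proof:* Put $n=k-1$. All errors below are in mean absolute value. The variables being compared are $O(M)$, so events of negligible probability may be ignored.

If $n$ is not a visit, $\Phi(u_k,u_{k+1})$ is negligible by P1 and P2. By (17), we may therefore restrict this term, at cost $CL^{-1-c}$, to the event that $\Omega_n$ occurs and $n$ is the first visit after $j$.

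Since $\|(\sigma I_N+S')u\|\ge\sigma$, perturbations $\delta\sigma,\delta S',\delta u$ change the normalization of $(\sigma I_N+S')u$ by at most

$$C\big(|\delta\sigma|+\|\delta S'\|+(\sigma+\|S'\|)\|\delta u\|\big)/\sigma. \tag{21}$$

By (10), we may assume $r(v,S_n)\ge e^{-\ell^2}$, so that $\sigma(z,v)\ge e^{-\ell^2}\cosh z$. Then P5, Lemma 6 and (21) replace the restricted term, with negligible error, by

$$1_{\Omega_n}\,1_{\{\text{the first model visit is }n\}}\,\Phi\big(v,G_{z(\bar X_n)}(v)\big),$$

where $z(X)=2X-L+\ln(3\sqrt3\,r(v,S_n)/8)$.

The function $X\mapsto G_{z(X)}(v)$ depends only on $v$, $S_nv$ and $S_{n+1}v$, so it is $\mathcal G$-measurable. Conditioning on $\mathcal G$ therefore gives

$$1_{\Omega_n}\int_\Delta f_n(X)\,\Phi\big(v,G_{z(X)}(v)\big)\,dX .$$

By (19) and (20), replacing $f_n$ by $1/L$ costs $O(ML^{-3/2})$. Now $dz=2\,dX$, $G_z$ is even in $z$, and $z(\Delta)$ contains $[-M,M]$. The contribution of $|z|>M$ is negligible. We are left with

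$$\frac{1_{\Omega_n}}L\int_0^M\Phi(v,G_z(v))\,dz .$$

On $\{j=i\}$, replace the contribution of $S_{i-1}$ to $(S_n,S_{n+1})$ by that of an independent copy. Outside an event of negligible probability, this changes the pair by $O(\ell^2\theta^{H/2})$. By (21), the effect is negligible. Given $\mathcal F_{i-1}$, the modified pair has the unconditional law of $(S_{k-1},S_k)$. The conditional expectation is thus $1_{\Omega_n}L^{-1}\nu_k\Phi(v)$.

Finally, Lemma 4b) shows that $\nu_k\Phi$ is Hölder with exponent $1/2$ and constant $O(M)$. Outside an event of probability $CHM/L$, the event $\Omega_n$ occurs and $\|v-u_k\|\le e^{-M/4}$. Replacing $1_{\Omega_n}\nu_k\Phi(v)$ by $\nu_k\Phi(u_k)$ therefore costs $O(HM^2/L^2)$. Each conditioning above contains $\mathcal F_{k-2H}$, and the lemma follows. ∎

### E. Proof of Theorem 1

Take $n=k$ in (19) and (20). With Lemma 6, they give

$$P(aL\le X_k\le bL)\ge b-a-o(1)\qquad(0<a<b<1).$$

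Hence $X_k/L$ tends in distribution to the uniform law, and so does $(\ln\sigma_k)/L$. In particular, $y_k\to0$ and $\rho_k/\sigma_k\to0$ in probability. Now

$$\frac{\tau_k}{\lambda_{\max}(R_k)}=\frac{\sigma_ky_k/2+s_k(\sigma_k+\rho_k)}{\|S_k\|}.$$

By this identity, (3) and (15), both logarithms in a) equal $\ln\sigma_k+O(\ell^2)$ with probability tending to one. This proves a).

For b), apply Lemma 8 to constant multiples of the angle $\angle(u,v)$ and of $(\angle(u,v)-\pi/4)^+$. For both functions, Lemma 4a) and c) give $c\le\nu_k\Phi\le C$. Finally,

$$c\,E(\alpha_k-\pi/4)^+\le P(\alpha_k>\pi/4)\le C\,E\alpha_k .\qquad∎$$

### F. Proof of Theorem 2

*Part a):* Let $[f]$ be the Hölder seminorm of exponent $1/2$. Driving two copies of the process with the same jumps and using Lemma 4b), we get

$$[P_t^Mf]\le e^{Ct}[f]. \tag{22}$$

By Lemma 4a) and Duhamel's formula,

$$\|P_t^Mf-P_t^{M'}f\|_\infty\le Ce^{Ct}e^{-M/2}[f]\qquad(M'\ge M).$$

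Hölder functions are dense among continuous ones, so the limit exists and is a Markov semigroup.

Two lines make an angle of at most $\pi/2$. By Lemma 4c), the jump measures from any two lines therefore overlap in mass at least $c$, for every $M\ge1$. Two copies can thus be coupled to merge at rate $c$. Hence the oscillation of $P_t^Mf$, and so of $P_tf$, is at most $e^{-ct}$ times that of $f$. This proves a).

For Hölder $f$, $\mathcal A^Mf$ converges uniformly to a function $\mathcal Af$, and $P_tf-f=\int_0^tP_s\mathcal Af\,ds$. Hence $\pi_\Sigma(\mathcal Af)=0$.

*Part b):* Here constants do not depend on $\theta$. Let $(\lambda_1,\phi)$ be the principal eigenpair of $\Sigma$, and put $\eta=\sqrt{1-\theta}$. Multiply $S$ and $S'$ by $1-\theta$, which leaves $G_z$ unchanged. The matrices $\Xi=(S-\Sigma)/\eta$ and $\Xi'=(S'-\Sigma)/\eta$ have bounded moments of all orders.

Fix $u$, and put

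$$\xi=\phi^Tu/\eta,\quad Z=\phi^T\Xi'u,\quad \lambda=\|\Sigma u\|,\quad r=r(u,S),\quad \bar r=\max(r(u,\Sigma),\eta).$$

The variable $Z$ has mean zero and variance between $c$ and $C$.

We first compare $r$ with $\bar r$. Condition on all $a_i=u^T\tilde x_i$. The vector $b(u,S)/\eta$ is then Gaussian, with covariance at least $c(1-\theta)\sum_{i\ge1}\theta^{2i-2}a_i^2$ times the identity. Jensen's inequality gives $E(\eta/r)^{3/4}\le C$. Also, $|r-r(u,\Sigma)|\le C\eta\|\Xi\|$. Thus $\ln(r/\bar r)$ has bounded moments of all orders. It tends to zero in mean square, uniformly on $\{r(u,\Sigma)\ge\sqrt\eta\}$.

Let $h(\xi)=\ln(K+\xi^2)$, with $K\ge1$ chosen below. Put $F(u)=h(\phi^Tu/\eta)$ and

$$\psi(\sigma)=h(m\xi+\zeta)-h(\xi),\qquad m=\frac{\sigma+\lambda_1}{\sigma+\lambda},\quad \zeta=\frac Z{\sigma+\lambda}.$$

Since $\|(\sigma I_N+S')u\|\le\sigma+\lambda+\eta\|\Xi'\|$,

$$F(G_z(u))-F(u)\ge\psi(\sigma(z,u))-\frac{C\eta\|\Xi'\|}{1+\sigma(z,u)}.$$

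Using $\int_0^\infty(1+\sigma(z,u))^{-1}dz\le C(1+\ln^+(1/r))$, we obtain

$$\mathcal AF(u)\ge E\int_0^\infty\psi(\sigma(z,u))\,dz-C\eta\ln(1/\eta). \tag{23}$$

Fix $\delta>0$ so small that $\lambda>\lambda_1-\delta$ implies $|\phi^Tu|\ge1/2$. In that region, $|\xi|\ge1/(2\eta)$. Considering $|\zeta|\le|\xi|/2$ and its complement separately, we find $\psi(\sigma)\ge-C\eta(1+Z^2)/(1+\sigma)$. Hence $\mathcal AF\ge-C\eta\ln(1/\eta)$ there.

Now let $\lambda\le\lambda_1-\delta$, and first let $\sigma\ge0$ be deterministic. Then $1+c/(1+\sigma)\le m\le C$. We have $|h''|\le C/K$ and $|h'''|\le CK^{-3/2}$. There are two possibilities.

- If $(m\xi)^2\le K/2$, then $h''(m\xi)\ge c/K$. Taylor's formula gives $E\psi(\sigma)\ge(cK^{-1}-CK^{-3/2})/(1+\sigma)^2$.
- Otherwise $h(m\xi)-h(\xi)\ge c/(1+\sigma)$, so $E\psi(\sigma)\ge c/(1+\sigma)-CK^{-1}/(1+\sigma)^2$.

Fix $K$ large. Then $E\psi(\sigma)\ge c/(1+\sigma)^2$ in both situations. With $\bar\sigma(z)=u^T\Sigma u+\sqrt3\,\bar r\cosh z$, it follows that

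$$E\int_0^\infty\psi(\bar\sigma(z))\,dz\ge c\big(1+\ln^+(1/\bar r)\big). \tag{24}$$

Differentiation gives $|\psi'(\sigma)|\le C(1+|Z|)/(1+\sigma)^2$. Replace first $r$ by $\bar r$, and then $\rho(u,S)$ by $u^T\Sigma u$. This shows that the integrals in (23) and (24) differ by at most

$$C(1+|Z|)\big(|\ln(r/\bar r)|+\eta\|\Xi\|\ln(1/\eta)\big).$$

If $r(u,\Sigma)\ge\sqrt\eta$, the mean of this error tends to zero. Otherwise it is bounded, while the right side of (24) tends to infinity.

Thus $\mathcal AF\ge c$ on $\{\lambda\le\lambda_1-\delta\}$ for small $\eta$. Since $\pi_\Sigma(\mathcal AF)=0$, this set has $\pi_\Sigma$-measure $O(\eta\ln(1/\eta))$. As $\delta$ is arbitrarily small, b) follows. ∎

### G. Proof of Theorem 3

We may assume that $f$ is Hölder. First let $t<\infty$, and put $F_i=P^M_{(n-i)/L}f$ for $0\le i\le n$. By (22), these functions have uniformly bounded Hölder norms. Also,

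$$F_i-F_{i+1}=L^{-1}\mathcal A^MF_{i+1}+O(M^2/L^2).$$

Therefore

$$f(u_{k+n})-F_0(u_k)=\sum_{i=0}^{n-1}\Big[F_{i+1}(u_{k+i+1})-F_{i+1}(u_{k+i})-\frac{\mathcal A^MF_{i+1}(u_{k+i})}L\Big]+O\Big(\frac{M^2}L\Big).$$

Throughout this range, $L_{k+i}-L$ is negligible. Each bracket has mean absolute value $O(1/L)$, by Lemma 4a) and Lemma 8 with $\Phi(u,v)=\|u-v\|^{1/2}$. The terms with $i<3H$ thus contribute $O(H/L)$.

For $i\ge3H$, apply Lemma 8 at time $k+i$ to a constant multiple of $\Phi(u,v)=F_{i+1}(v)-F_{i+1}(u)$. The data up to time $k$ have weight $O(\theta^{3H})$ in $S_{k+i-1}$. By (21), $\nu_{k+i}\Phi$ therefore differs negligibly from $\mathcal A^MF_{i+1}$. Hence the expectation of each bracket given $\mathcal F_k$ is $O(L^{-1-c})$ in mean absolute value.

There are $O(L)$ brackets, and $F_0\to P_tf$ uniformly. This proves (8) for finite $t$.

If $t=\infty$, fix $T>0$ and let $k'=k+n-\lfloor TL_{k+n}\rfloor$. Eventually $k'\ge k$, and $L_{k'}/L_{k+n}\to1$. Apply the finite-time result from $k'$, and then Theorem 2a). The upper limit of the left side of (8) is at most $2e^{-cT}\|f\|_\infty$. Let $T\to\infty$. ∎
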